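# Inheritance and universality of discontinuous BBP transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bocchi, Biroli, Cammarota and Ricci-Tersenghi showed that the Baik–Ben Arous–Péché (BBP) transition is discontinuous when the spectral density of the noise vanishes super-linearly at its edge. In both of their ensembles, the edge exponent is supplied by a diagonal disorder. We ask which discontinuous transitions can occur when independent invariant random matrices are combined through an arbitrary polynomial, and we prove that there is only one mechanism. Whenever the overlap jumps, each entry of the disorder carries finitely many explicit levels, and these levels count the eigenvalues near the edge on all scales down to $N^{-1/2+\kappa}$. For power-law disorder, the edge exponent is therefore an input exponent divided by an integer. The largest eigenvalue then has Weibull statistics, and the finite-size scaling functions take the same closed form for every polynomial, real or complex.

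## I. Introduction

A rank-one signal added to a large random matrix becomes visible in the leading eigenvector above the BBP threshold [1,2]. Ref. [3] studied noise whose density vanishes as $(\lambda_+-\lambda)^{a-1}$ with $a>2$. The overlap then jumps at the threshold, and a scaling ansatz, supported by simulations, describes a pre-critical region of width $N^{-1/a}$. The examples are the deformed GOE and the reweighted Wishart ensemble. Each is governed by one scalar equation, and in each the exponent $a$ is already present in the disorder.

Noise is often assembled from more ingredients, through sums, products and blocks. Can such a combination produce a discontinuous transition of a different kind, with a new exponent or different finite-size statistics?

Super-linear edges and their Weibull statistics were established by Lee and Schnelli for deformed Wigner matrices [4], and later for sample covariance and elliptical models [5,6]. Work on other combinations mostly concerns the opposite regime. Square-root edges are known for sums with Jacobi exponents in $(-1,1)$ [7] and for non-reducible quadratic polynomials in Wigner matrices [8]. Miyagawa [9] proved that square-integrable rational functions of free semicircular variables are bounded, which excludes a jump for purely Gaussian polynomials. Anderson [10] proved that polynomials preserve algebraicity of laws, leaving their branch points undetermined. The nearest precedent for inherited exponents is the theory of random walks on free products [11], which corresponds to sums. To our knowledge, no description of super-linear edges was available for general polynomials.

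In this work we give that description, both in the limit and at finite size. The reason it is possible is that a finite jump forces the self-consistent equations to be stable at the edge, whatever the polynomial. The spectrum can then end only because the disorder ends. The main text states the results, and the appendices contain the proofs.

## II. Spectral Theory of Polynomial Ensembles

### A. The ensembles

We consider $k$ independent *inputs*
$$X_i=U_i\,\mathrm{diag}(h_{i1},\dots,h_{iN})\,U_i^*.$$
The $U_i$ are Haar distributed, all orthogonal or all unitary, and independent of the entries $h_{in}$. We allow $h_{in}\in\mathbb R^{p_i}$, in which case $X_i$ is a tuple of commuting matrices. Each input has a limiting law $\mu_i$ with compact support $\mathcal H_i$. We call $h\in\mathcal H_i$ *thin* if
$$\int|h'-h|^{-2}\,d\mu_i(h')<\infty .$$
Each input is of one of two kinds.

* *Disorder.* The $h_{in}$ are i.i.d. with law $\mu_i$, on which we assume nothing further.
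* *Regular.* The law $\mu_i$ has no thin point, $\max_n\mathrm{dist}(h_{in},\mathcal H_i)\to0$ in probability, and $N^{-1}\sum_nf(h_{in})=\int f\,d\mu_i+O_P(N^{-1/2})$ for smooth $f$. GOE, GUE and Wishart matrices are examples.

Let $P$ be a self-adjoint noncommutative polynomial with $d\times d$ coefficients. The noise and the spiked matrix are
$$A=P(X_1,\dots,X_k),\qquad M_\alpha=A+\alpha vv^*,$$
where $v$ is an independent uniform unit vector, real or complex, in dimension $dN$. The deformed GOE is $X_1+\sigma X_2$ after a global rotation. Up to zero modes, the reweighted Wishart matrix is $X_2X_1X_2$, with $X_2$ the square root of a Wishart matrix.

By asymptotic freeness [12], the eigenvalue distribution of $A$ converges in probability to the law $\mu$ of $P(x_1,\dots,x_k)$, where the $x_i$ are free with laws $\mu_i$. Let $g(z)=\int(z-x)^{-1}d\mu(x)$, and let $\lambda_+$ be the top of the support. Above $\alpha_c=1/g(\lambda_+)$, the outlier solves $g(\lambda)=1/\alpha$ and has squared overlap $-1/(\alpha^2g'(\lambda))$ [2]. Following [3], we call the transition *discontinuous* when
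$$\chi=\int\frac{d\mu(x)}{(\lambda_+-x)^2}<\infty. \tag{1}$$
The squared overlap then jumps to $m^2=1/(\alpha_c^2\chi)$.

### B. The levels of the disorder

Appendix A replaces $P$ by a sum $L=\sum_iL_i(x_i)$, where the $L_i$ are real-analytic Hermitian $D\times D$ matrix functions. The top of the spectrum of $P$ is the image of that of $L$ under a polynomial $F$, with $F(\lambda_+)=\lambda_+$ and $F'(\lambda_+)=1$.

The sum has matrix-valued subordination functions $\omega_i(z)$. Under (1), we show that they are $C^1$ up to the edge, with $B_i=\omega_i'(\lambda_+)\ge1$. Define
$$Q_i(h)=B_i^{-1/2}\big(\omega_i(\lambda_+)-L_i(h)\big)B_i^{-1/2}. \tag{2}$$
We call the eigenvalues of $Q_i(h)$ the *levels* of the entry $h$. They satisfy
$$Q_i\ge0\ \text{ on }\mathcal H_i,\qquad \int\mathrm{Tr}\,Q_i^{-2}\,d\mu_i<\infty. \tag{3}$$
Since $Q_i$ is Lipschitz, (3) shows that on $\mathcal H_i$ a level can vanish only at a thin point. In particular, the levels of a regular input stay away from zero.

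To interpret (2), recall that an entry $h$ outside $\mathcal H_i$ creates outliers at the solutions of $\det(\omega_i(z)-L_i(h))=0$ [13]. The levels are the depths below $\lambda_+$ that solve this equation when $\omega_i$ is continued linearly into the spectrum.

## III. The Structure of a Discontinuous Edge

Let $\mathcal N(r)$ be the number of eigenvalues of $A$ in $[\lambda_+-r,\infty)$. Let $J_N(r)$ be the number of levels at most $r$, summed over all entries $h_{in}$. Its limiting counterpart per site is
$$J(r)=\sum_i\int\mathrm{Tr}\,\mathbf 1\{Q_i(h)\le r\}\,d\mu_i(h).$$

**Theorem 1.** *Assume (1). Let $\varepsilon,\kappa\in(0,1)$, and let $r=r_N\to0$ with $r\ge N^{-1/2+\kappa}$. With probability tending to one,*
$$\boxed{(1-\varepsilon)\,J_N\big((1-\varepsilon)r\big)\le\mathcal N(r)\le J_N\big((1+\varepsilon)r\big)} \tag{4}$$

Apart from the discontinuity itself, no stability or non-degeneracy condition on $P$ is assumed. The limiting spectrum obeys the same rule.

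**Theorem 2.** *Assume (1). For every $\varepsilon\in(0,1)$ and all sufficiently small $r$,*
$$(1-\varepsilon)J\big((1-\varepsilon)r\big)\le d\cdot\mu\big([\lambda_+-r,\lambda_+]\big)\le J\big((1+\varepsilon)r\big). \tag{5}$$
*In particular, some input has a thin point at which a level vanishes.*

We say that the disorder is of *power-law type* if each disorder input is scalar, with a density that is continuous and positive on an interval $(h_-,h_+)$, zero outside, and asymptotic to $c_\pm|h-h_\pm|^{a_\pm-1}$ at the two ends. Here $c_\pm,a_\pm>0$. Let $a_{\max}$ be the largest of all these end exponents.

**Corollary 3.** *Let the disorder be of power-law type.*

*(i) If the transition is discontinuous, then $\mu([\lambda_+-r,\lambda_+])\sim Cr^a$ with $C>0$ and*
$$\boxed{a=a_*/n>2} \tag{6}$$
*where $a_*$ is an end exponent of an input and $n$ is a positive integer.*

*(ii) Every value allowed by (6) occurs. Hence some polynomial has a discontinuous transition if and only if $a_{\max}>2$.*

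*(iii) If the transition is discontinuous with $a=a_{\max}$, the same holds for $P+\sigma P_1$, for every self-adjoint polynomial $P_1$ of the same size and all sufficiently small $|\sigma|$.*

Part (iii) shows that discontinuity requires no fine tuning. Take the input with the largest exponent, oriented so that this end is on top. If $a_{\max}>2$, its transition stays discontinuous under any sufficiently weak polynomial coupling to the other inputs.

Theorem 1 also covers essential singularities. Suppose that (1) holds and that the only thin point is an end of a scalar disorder, with mass $e^{-(b+o(1))/s}$ within distance $s$. By analyticity, the lowest level vanishes there as $\beta s^n$. Then (4) places the largest eigenvalue at depth $(1+o_P(1))\,\beta(b/\log N)^n$. Logarithmic shifts of this kind were reported for neural-network Hessians in [14].

## IV. Finite-Size Scaling Theory for Polynomial Ensembles

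In this section the disorder is of power-law type and (1) holds. With $a$ as in (6), there is $K>0$ such that
$$\sum_i\mu_i\{h:\lambda_{\min}(Q_i(h))\le r\}\sim Kr^a\qquad(r\to0). \tag{7}$$
Let $\mathcal W$ be a Weibull variable with $\mathbb P(\mathcal W>s)=e^{-Ks^a}$.

### 1. Statistics of the top eigenvalues of the noise

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$, and let $q_1\le q_2\le\cdots$ be the levels of the sample.

**Theorem 4.** *For each fixed $j$, we have $\lambda_j=\lambda_+-q_j+o_P(N^{-1/a})$. Moreover, $N^{1/a}(\lambda_+-\lambda_1)$ converges in law to $\mathcal W$.*

### 2. Statistics of the spiked eigenvalue and its overlap

Let $\lambda_{\max}$ and $v_{\max}$ be the leading eigenvalue and unit eigenvector of $M_\alpha$.

**Theorem 5.** *Let $\alpha=\alpha_c+yN^{-1/a}$, with $y\in\mathbb R$ fixed. Then, jointly in law,*
$$\boxed{N^{1/a}(\lambda_{\max}-\lambda_+)\to\max(m^2y,-\mathcal W),\qquad |v^*v_{\max}|\to m\,\mathbf 1\{\mathcal W>-m^2y\}} \tag{8}$$
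*In particular, for $y\le0$,*
$$\mathbb E\,|v^*v_{\max}|\to m\exp\big(-K(m^2|y|)^a\big). \tag{9}$$

This proves the distributional scaling ansatz of [3] for all these ensembles and identifies its scaling functions. The left tail in (9) differs from the power $|y|^{-a/2}$ proposed there. That power came from matching to an overlap of order $N^{-1/2}$, which disappears in the scaling limit.

As an illustration, take the deformed GOE simulated in [3], with $a=3$, $h_{\max}=5$ and $\sigma^2=2$. Here $\omega_1(z)=z-\sigma^2g(z)$ and $Q_1(h)=0.76\,(5-h)$, in agreement with [4]. One finds $\alpha_c=10/3$ and $m^2=0.57$, so the mean overlap tends to $\sqrt{0.57}\,e^{-(0.15|y|)^3}$.

## V. Discussion and Conclusions

The two ensembles of [3] display the only mechanism available to polynomials in independent invariant matrices. A jump always comes from a thin point of an input, and the eigenvalues near the edge are located by individual entries near such points. For power-law disorder, the polynomial affects the limiting laws (8) only through $a$, $K$ and $m$.

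The independence of the eigenbases is essential. The Kronecker sum of two GOE matrices has the classical convolution of two semicircles as its law. It has $a=3$, although neither summand has a thin point.

Our finite-size argument uses rotational invariance, so unlike [4] it does not cover non-Gaussian Wigner entries. It also does not describe the boundary of the discontinuous phase, where $\chi$ diverges.

## Appendix A: Derivation of the Levels

In the appendices we write $t=\lambda_+$ and assume (1).

**Linearization.** We use the device of Pisier and Lehner [15]. Write each component $x$ of an input as $c_0(u+u^*)/2$, with $c_0>\|x\|$ and with the unitary $u=x/c_0+i\sqrt{1-x^2/c_0^2}$.

Suppose that $P$ has degree at most $2^j$ in these unitaries. Let $V$ be the column of the $s$ words of length at most $2^{j-1}$, each tensored with $1_d$. Then $P=V^*CV$ for a constant Hermitian matrix $C$, and $V^*V=s$. For $c>\|C\|$, put
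$$Z=(C+c)^{1/2}V,\qquad P'=\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}.$$
The polynomial $P'$ has degree at most $2^{j-1}$. Since $Z^*Z=P+cs>0$, its eigenvalues are $\pm\sqrt{\lambda+cs}$, for $\lambda$ an eigenvalue of $P$, together with a fixed proportion of zeros.

Iterating, we reach a polynomial of degree one, which has the form $L=\sum_iL_i(x_i)$. Write $L_N$ for its value on the $X_i$. The eigenvalues of $L_N$ near and above its limiting edge correspond to those of $A$, with multiplicity, through a polynomial $F$ with $F'>0$ there. Above the spectrum,
$$\mathrm{Tr}(z-L_N)^{-1}=F'(z)\,\mathrm{Tr}(F(z)-A)^{-1}+N\varphi(z), \tag{A1}$$
where $\varphi$ is a fixed rational function. The same statements hold in the free limit, so (1) also holds for $L$. An affine change of $L$ gives $F(t)=t$ and $F'(t)=1$.

**Subordination.** Let $E$ be the partial trace onto $D\times D$ matrices, and let $E_i$ be the conditional expectation onto matrix functions of $x_i$. Put $R(z)=(z-L)^{-1}$ and $\gamma(z)=ER(z)$. The subordination theorem [16] provides matrices $\omega_i(z)$, for $\mathrm{Im}\,z>0$, such that $E_iR(z)$ is the function
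$$\gamma_i(z,h)=(\omega_i(z)-L_i(h))^{-1}.$$
Applying $E$ to $(\omega_i-L_i)E_iR=1$ gives
$$\omega_i=(1+E[L_iR])\gamma^{-1},\qquad \sum_i\omega_i=z+(k-1)\gamma^{-1}. \tag{A2}$$

These identities extend to real $z>t$, where $R>0$. There $\omega_i$ is Hermitian and $\omega_i-L_i\ge z-t$ on $\mathcal H_i$. Differentiation gives $\gamma_i\omega_i'\gamma_i=E_iR^2\ge\gamma_i^2$, hence $\omega_i'\ge1$.

By (1), $R(z)$ converges in $L^2$ as $z\downarrow t$. By (A2), $\gamma$ and $\omega_i$ are therefore $C^1$ on $[t,\infty)$. Fatou's lemma, applied to $\int\gamma_i^2\,d\mu_i\le ER^2$, proves (3). It also gives the domination
$$\|\gamma_i(z,h)\|\le\|\gamma_i(t,h)\|\in L^2(\mu_i),\qquad z\ge t. \tag{A3}$$

**Stability.** Equip tuples $w=(w_1,\dots,w_k)$ of $D\times D$ matrices with the maximum of the operator norms. Define
$$\Phi(w)_j=\sum_iw_i-\sum_{i\ne j}\Big(\int(w_i-L_i)^{-1}d\mu_i\Big)^{-1}.$$
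By (A2), $\Phi(\omega(z))=z\mathbf 1$. For $z>t$, the Jacobian of $\Phi$ at $\omega(z)$ is $1-\mathcal K_z$, where
$$(\mathcal K_zw)_j=\sum_{i\ne j}\int(\gamma^{-1}\gamma_i-1)\,w_i\,(\gamma^{-1}\gamma_i-1)^*\,d\mu_i .$$
This map is completely positive, and by (A3) it is continuous in $z\in[t,\infty)$.

Differentiating gives $(1-\mathcal K_z)\omega'(z)=\mathbf 1$. Hence all partial sums of $\sum_n\mathcal K_z^n\mathbf 1$ are bounded by $\omega'(z)$. A completely positive map attains its norm at the identity, so
$$\|(1-\mathcal K_z)^{-1}\|\le\|\omega'(z)\|\qquad\text{for all }z\ge t. \tag{A4}$$

## Appendix B: Finite-$N$ Counting of the Eigenvalues

We prove Theorem 1. After renaming $\kappa$, assume $r\ge N^{-1/2+2\kappa}$ and put $\eta=N^{-1/2+\kappa}$. Then
$$\frac1{Nr}\ll\eta\ll r .$$
Constants may depend on $\varepsilon$ and $\kappa$.

### 1. Raising the low levels

Let $u_{in}$ be the columns of $U_i$, and define
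$$b_{in}=\omega_i(t)-B_i^{1/2}\max\big(Q_i(h_{in}),r\big)B_i^{1/2},\qquad \tilde L=\sum_{i,n}b_{in}\otimes u_{in}u_{in}^* .$$
The maximum is taken by functional calculus. With probability tending to one, the regular inputs are unchanged and
$$0\le L_N-\tilde L\le Cr,\qquad\mathrm{rank}(L_N-\tilde L)\le J_N(r). \tag{B1}$$

Fix a constant $\bar z\ge t+1$ such that $\sum_i\max_n\|b_{in}\|\le\bar z-1$. Put
$$z_0=t-(1-\varepsilon)r,\qquad \ell(z)=r+(z-t)_+,\qquad \Lambda=\max_{[t,\bar z]}\|\omega'\|.$$
The constant $\Lambda$ does not depend on $\varepsilon$. For $z<t$, continue $\omega$ and $\gamma$ along their tangents at $t$, and set $\mathcal K_z=\mathcal K_t$.

Since $\omega_i'\ge1$ and all levels are now at least $r$, the matrices $\gamma_{in}(z)=(\omega_i(z)-b_{in})^{-1}$ satisfy
$$\|\gamma_{in}(z)\|\le\varepsilon^{-1}\min\big(\ell(z)^{-1},\|\gamma_i(t,h_{in})\|\big),\qquad z\in[z_0,\bar z]. \tag{B2}$$

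Let $T_i(w_i)=N^{-1}\sum_n(w_i-b_{in})^{-1}$. The following estimates hold in probability:
$$J_N(r)=o(Nr^2),\qquad T_i(\omega_i(t))=\gamma(t)+o(r), \tag{B3}$$
$$\sup_{z\in[z_0,\bar z]}\Big\|\frac1N\sum_n\gamma_{in}(z)^{\otimes2}-\int\gamma_i(z\vee t,h)^{\otimes2}d\mu_i(h)\Big\|=o(1). \tag{B4}$$
For regular inputs they follow from the definition, since $\gamma_i(t,\cdot)$ is smooth near $\mathcal H_i$.

For disorder, the first estimate follows from (3) and Markov's inequality. In the second, the fluctuation is $O_P(N^{-1/2})$ by (A3), and the bias is at most
$$r\int\mathrm{Tr}\big[Q_i^{-2}\mathbf 1\{Q_i\le r\}\big]d\mu_i=o(r).$$
For (B4), the entries with $\|\gamma_i(t,h)\|\le M$ give bounded equicontinuous functions of $z$, to which the law of large numbers applies uniformly. By (B2) and (A3), the other entries contribute an amount that vanishes as $M\to\infty$.

By the subsequence criterion, we may fix a sequence of entries along which these estimates hold, the empirical laws converge, and $N^{-1}\sum_n\|\gamma_i(t,h_{in})\|^2$ is bounded. From now on, expectations are over the $U_i$ only.

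### 2. Stability of the empirical equation

Define $\Phi_N(w)_j=\sum_iw_i-\sum_{i\ne j}T_i(w_i)^{-1}$. By (B4), the derivative in $z$ of $T_i(\omega_i(z))$ is $\gamma'(z)+o(1)$. Integrating from $t$ gives, uniformly on $[z_0,\bar z]$,
$$T_i(\omega_i(z))=\gamma(z)+o(\ell(z)),\qquad\Phi_N(\omega(z))=z\mathbf 1+o(\ell(z)). \tag{B5}$$

Let $\mathcal B_z$ be the complex ball of radius $\theta\ell(z)$ about $\omega(z)$, where $\theta$ is a small constant. By (B2), for $w\in\mathcal B_z$,
$$\|(w_i-b_{in})^{-1}-\gamma_{in}(z)\|\le(2\theta/\varepsilon)\|\gamma_{in}(z)\|.$$
Thus on $\mathcal B_z$, the maps $T_i$, their matrix inverses and their derivatives are bounded. Moreover, the Jacobian of $\Phi_N$ is within $C\theta+o(1)$ of $1-\mathcal K_z$. Choose $\theta$ so that this error is below $1/(2\Lambda)$. By (A4),
$$\|w-w'\|\le2\Lambda\|\Phi_N(w)-\Phi_N(w')\|,\qquad w,w'\in\mathcal B_z. \tag{B6}$$
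The contraction principle also gives a holomorphic solution $w^\circ(\zeta)\in\mathcal B_z$ of $\Phi_N(w^\circ)=\zeta\mathbf 1$ on a disc $|\zeta-z|\le cr$.

### 3. Approximate subordination

Changing the phase of one column, we may take $U_i$ in $SO(N)$ or $SU(N)$. On a product of these groups with the Hilbert–Schmidt metric, Lipschitz functions satisfy [18]
$$\mathrm{Var}f\le\frac CN\,\mathbb E|\nabla f|^2,\qquad\mathbb P(|f-\mathbb Ef|>s)\le2e^{-cNs^2/\mathrm{Lip}(f)^2}. \tag{B7}$$

Let $\tilde\lambda$ be the largest eigenvalue of $\tilde L$, and put $\bar\lambda=\mathbb E\tilde\lambda$. Let $\vartheta$ be the piecewise linear function of $\tilde\lambda$ that equals $1$ for $|\tilde\lambda-\bar\lambda|\le\eta/4$ and $0$ for $|\tilde\lambda-\bar\lambda|\ge\eta/2$. For real $z\in[\bar\lambda+\eta,\bar z]$, set
$$G(z)=\vartheta\,(z-\tilde L)^{-1},\qquad\text{so that}\quad0\le G\le2/\eta .$$
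By (B7), $\mathbb P(\vartheta\ne1)\le2e^{-cN^{2\kappa}}$. All quantities and gradients below are polynomially bounded in $N$. The terms produced by the cutoff are therefore smaller than every power of $1/N$, and we omit them.

Fix $i$ and work in the basis $(u_{in})_n$, in which the other rotations are still independent and Haar. Let $G_{nm}$ be the $D\times D$ blocks of $G$, and define
$$\Gamma_{in}=\mathbb EG_{nn},\qquad s_n=\mathrm{Tr}(G^2)_{nn},\qquad S_{in}=\mathbb Es_n .$$
The averages $\Gamma$ and $S$ of $\Gamma_{in}$ and $S_{in}$ over $n$ do not depend on $i$. Also $\Gamma\ge c$ and $S_{in}\ge c$.

Since $|\nabla s_n|\le Cs_n/\eta$ and $N\eta^2\to\infty$, (B7) gives $\mathbb Es_n^2\le2S_{in}^2$. Since $|\nabla G_{nm}|^2\le Cs_ns_m$, it then gives
$$\mathbb E\|G_{nm}-\mathbb EG_{nm}\|^2\le CS_{in}S_{im}/N. \tag{B8}$$
For $n\ne m$, sign symmetry gives $\mathbb EG_{nm}=0$.

We now use invariance as in [17]. Write $\tilde L=\mathbf b+H$, where $\mathbf b=\bigoplus_nb_{in}$, and let $Y=1\otimes(e_{nm}-e_{mn})$. The law of $H$ is invariant under conjugation by $e^{sY}$, so $\mathbb E\,G[Y,H]G=0$. Equivalently, $\mathbb E[Y,G]=\mathbb E\,G[Y,\mathbf b]G$. The $(n,m)$ block of this identity reads
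$$\Gamma_{in}-\Gamma_{im}=\mathbb E\big[G_{nn}(b_{in}-b_{im})G_{mm}+G_{nm}(b_{in}-b_{im})G_{nm}\big].$$
By (B8), the right side is $\Gamma_{in}(b_{in}-b_{im})\Gamma_{im}+O(S_{in}S_{im}/N)$. Averaging over $m$ and multiplying on the right by $\Gamma^{-1}$ gives
$$\Gamma_{in}(w_i-b_{in})=1+O(S_{in}S/N),\qquad w_i(z):=\Big(1+\frac1N\sum_mb_{im}\Gamma_{im}\Big)\Gamma^{-1}. \tag{B9}$$

The identity $\tilde LG=zG-1$ gives $\sum_iw_i=z+(k-1)\Gamma^{-1}$. If $z\ge z_0$ and $w(z)\in\mathcal B_z$, then $\|(w_i-b_{in})^{-1}\|\le C/r$. Solving (B9) for $\Gamma_{in}$ and averaging over $n$ then yields
$$\Gamma(z)=T_i(w_i(z))+O\Big(\frac{S^2}{Nr}\Big),\qquad\Phi_N(w(z))=z\mathbf 1+O\Big(\frac{S^2}{Nr}\Big). \tag{B10}$$

### 4. Descent along the real axis

Let $z_1=\max(z_0,\bar\lambda+\eta)$. We claim that, uniformly on $[z_1,\bar z]$,
$$w(z)=\omega(z)+o(\ell(z)),\qquad S(z)\le C. \tag{B11}$$
At $z=\bar z$ this follows from asymptotic freeness, the Neumann series for $G$, and (A2).

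Suppose that the weaker bounds $\|w-\omega\|\le\theta\ell/2$ and $S\le M$ hold on $[z,\bar z]$. Then (B5), (B6) and (B10) improve the first bound to $o(\ell)$ on that interval.

To improve the second, first let $z\le\bar z-\eta$. Both $w(z)$ and $w(z+\eta)$ lie in $\mathcal B_z$, so (B6) and (B10) give
$$\|\Gamma(z)-\Gamma(z+\eta)\|\le C\eta+\frac{CM^2}{Nr}\le2C\eta,$$
with $C$ independent of $M$. On the support of $\vartheta$ we have $z-\tilde\lambda\ge\eta/2$, and hence
$$G(z)^2\le3\eta^{-1}\big(G(z)-G(z+\eta)\big).$$
Thus $S(z)\le6CD$. For $z>\bar z-\eta$, the bound $S(z)\le2D$ is immediate.

If $M$ is a large enough constant, both bounds improve strictly for large $N$. Continuity in $z$ proves (B11).

### 5. The upper bound

Suppose that $\bar\lambda+\eta\ge z_0$, so that $z_1=\bar\lambda+\eta$. The function $\psi(\zeta)=\mathrm{Tr}\,T_1(w_1^\circ(\zeta))$ is holomorphic and bounded on $|\zeta-z_1|\le cr$. Fix an integer $p>1/\kappa$. By (B6), (B10) and (B11),
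$$\mathrm{Tr}\,\Gamma(z_1+j\eta)=\psi(z_1+j\eta)+O\big(1/(Nr)\big),\qquad0\le j\le p .$$

Take the $p$-th finite difference with step $\eta$. For an eigenvalue $x$ of $\tilde L$, on the support of $\vartheta$,
$$\sum_{j=0}^p(-1)^j\binom pj\frac1{z_1+j\eta-x}=\frac{p!\,\eta^p}{\prod_{j=0}^p(z_1+j\eta-x)}>0 .$$
For $x=\tilde\lambda$ this is at least $c/\eta$. Cauchy's estimate for $\psi$ now gives
$$\frac c{N\eta}\le\frac C{Nr}+C\Big(\frac\eta r\Big)^p .$$
This is false for large $N$, because $\eta/r\le N^{-\kappa}$.

Hence $\bar\lambda+\eta<z_0$, and with probability tending to one $\tilde L$ has no eigenvalue in $[z_0,\infty)$. By (B1), $L_N$ has at most $J_N(r)$ eigenvalues there. The norm bound in (B1) also gives $\lambda_1\to\lambda_+$, as required to apply [2].

### 6. The lower bound

Applying the previous step with $\varepsilon/2$ gives $\|G(z_0)\|\le2/(\varepsilon r)$. Thus $S_{in}S/N=o(1)$ at $z_0$. Equations (B9) and (B11) then give, uniformly in $i$ and $n$,
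$$\Gamma_{in}(z_0)=\gamma_{in}(z_0)+o(1/r).$$

Let $\mathcal E_{in}$ be the image under $B_i^{1/2}$ of the spectral subspace $\{Q_i(h_{in})\le r\}$. As a quadratic form on $\mathcal E_{in}$, we have $\gamma_{in}(z_0)\ge1/(\Lambda\varepsilon r)$. Choose an orthonormal basis of each $\mathcal E_{in}$. Let $\Xi$ be the matrix whose $J_N(r)$ columns are the vectors $\xi\otimes u_{in}$, for $\xi$ in these bases, and put
$$\Theta=\Xi^*\big(4\Lambda\varepsilon r\,G(z_0)-1\big)\Xi .$$

By sign symmetry, $\mathbb E\Theta$ is block diagonal in $(i,n)$. Hence $\mathbb E\Theta\ge1$ for large $N$. Each entry of $\Theta$ has gradient $O(1/r)$, so (B7) and (B3) give
$$\mathbb E\|\Theta-\mathbb E\Theta\|_{HS}^2\le\frac{CJ_N(r)^2}{Nr^2}=o(1)\,J_N(r).$$

The number of non-positive eigenvalues of $\Theta$ is at most $\|\Theta-\mathbb E\Theta\|_{HS}^2$. On the positive subspace of $\Theta$ the map $\Xi$ is injective, and $G(z_0)>1/(4\Lambda\varepsilon r)$ as a form on its image. By the min–max principle, with probability tending to one, $\tilde L$ has at least $(1-\varepsilon)J_N(r)$ eigenvalues above $z_0-4\Lambda\varepsilon r$. The same holds for $L_N\ge\tilde L$.

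Passing to $A$ through $F$, and adjusting $r$ and $\varepsilon$, proves (4). ∎

## Appendix C: Derivation of the Edge Exponents

**Proof of Theorem 2.** For fixed $r$, we have $J_N(r)/N\to J(r)$ in probability, provided $r$ is small enough that regular inputs contribute nothing. The eigenvalue distribution of $A$ converges weakly to $\mu$.

Suppose that one inequality in (5) fails along a sequence $r_j\to0$. For each $j$, choose $N_j\ge r_j^{-4}$ sufficiently large. By the portmanteau theorem, the corresponding inequality in (4) then fails with probability at least $1/2$. For the lower bound this holds at radius $r_j$ with the same $\varepsilon$. For the upper bound it holds at radius $(1+\varepsilon/3)r_j$ with $\varepsilon/3$. This contradicts Theorem 1.

Since $\lambda_+$ lies in the support of $\mu$, (5) forces $J(r)>0$ for all $r>0$. By compactness a level vanishes on some $\mathcal H_i$, and by (3) it does so at a thin point. ∎

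**Proof of Corollary 3 and of (7).** The thin points are exactly the ends with exponent above $2$. Near such an end $h_*$, Rellich's theorem labels the eigenvalues of the analytic Hermitian matrix $Q_i(h)$ analytically. By (3), none of them vanishes identically.

Each level that vanishes at $h_*$ is therefore asymptotic to $\beta|h-h_*|^n$ on the support, with $\beta>0$ and $n$ a positive integer. If the density is asymptotic to $c_*|h-h_*|^{a_*-1}$, this level contributes
$$(1+o(1))\,\frac{c_*}{a_*}\Big(\frac r\beta\Big)^{a_*/n}$$
to $J(r)$. By (3), $a_*/n>2$. Summing the finitely many contributions and using (5) proves (i). Keeping only the lowest level at each end proves (7), with the same exponent.

For (ii), take $P=-(h_+-x_i)^n$ or $P=-(x_i-h_-)^n$.

For (iii), linearize $P$ and $P+\sigma P_1$ with the same degree bound and the same constants. The resulting functions $L_i^\sigma$ converge to $L_i$ in $C^2$ near $\mathcal H_i$. Since $a=a_{\max}$, every zero of a level of $P$ has order one and lies at an end of exponent $a_{\max}$. Hence
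$$\omega_i(t)-L_i(h)\ge c\,\delta_i(h)\quad\text{on }\mathcal H_i .$$
Here $\delta_i$ is the distance to these zeros, or $1$ if there are none, and $\delta_i^{-1}\in L^2(\mu_i)$.

Let $\sigma$ be small, and let $w$ be Hermitian and close to $\omega(t)$, with $w_i\ge L_i^\sigma$ on $\mathcal H_i$. Consider the first-order Taylor polynomial of $w_i-L_i^\sigma$ at one of these zeros. It is nonnegative at the zero, and at least $c\delta_0/2$ at a fixed small distance $\delta_0$. Linear interpolation near the zeros, and continuity away from them, give
$$w_i-L_i^\sigma\ge c\,\delta_i/4\quad\text{on }\mathcal H_i. \tag{C1}$$
By dominated convergence and (A4), the inverse Jacobian of the perturbed map $\Phi^\sigma$ has norm at most $2\Lambda$ at all such $w$ in a fixed neighbourhood of $\omega(t)$.

The perturbed subordination function $\omega^\sigma(z)$ therefore has speed at most $2\Lambda$ while it remains in this neighbourhood. Fix a small $\delta>0$, and then take $\sigma$ small. The perturbed edge lies within $\delta$ of $t$, and $\omega^\sigma(t+\delta)$ lies within $2\Lambda\delta$ of $\omega(t)$. Hence $\omega^\sigma$ stays in the neighbourhood all the way down to the perturbed edge.

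By (C1), the derivative of $\gamma^\sigma$ is then bounded, which is (1). Again by (C1), the perturbed levels vanish only to first order, and only at ends of exponent $a_{\max}$. The computation for (i) gives $a=a_{\max}$. ∎

## Appendix D: Derivation of the Scaling Functions

Put $\rho=N^{-1/a}$. Since $a>2$, Theorem 1 applies at $r=s\rho$ for every fixed $s>0$.

**Proof of Theorem 4.** By independence and (7), $\mathbb P(q_1>s\rho)\to e^{-Ks^a}$, and each $q_j/\rho$ is tight in $(0,\infty)$. Take $\varepsilon<1/j$. Then (4) gives the implications
$$q_j\le(1-\varepsilon)s\rho\ \Longrightarrow\ t-\lambda_j\le s\rho\ \Longrightarrow\ q_j\le(1+\varepsilon)s\rho .$$
Applying them on a fine finite grid of values of $s$ proves both claims. ∎

**Proof of Theorem 5.** Let $\mu_N$ be the eigenvalue distribution of $A$, and let $g_N$ be its Stieltjes transform. We first show that, for fixed $s>0$,
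$$g_N(t+s\rho)=\alpha_c^{-1}-\chi s\rho+o_P(\rho). \tag{D1}$$

Apply Appendix B with $r=\delta\rho$. For $t\le z\le t+C\rho$, equations (B5), (B10) and (B11) give $\Gamma(z)=\gamma(z)+o(\rho)$. By (B7),
$$\mathrm{Var}\big(N^{-1}\mathrm{Tr}\,G\big)\le CN^{-3}\,\mathbb E\,\mathrm{Tr}\,G^4\le\frac C{(Nr)^2}=o(\rho^2).$$
We have $\tilde L=L_N$ when $q_1\ge\delta\rho$, an event of limiting probability $e^{-K\delta^a}$. Letting $\delta\to0$ and using (A1) proves (D1).

Subtracting the cases $s=1$ and $s=2$ gives
$$\int\frac{d\mu_N(x)}{(t+\rho-x)(t+2\rho-x)}\to\chi\quad\text{in probability}.$$
By Theorem 4, $\lambda_1<t$ with probability tending to one. Since $\mu_N\to\mu$ weakly, the region $x\le t-\delta$ accounts for all of $\chi$ as $\delta\to0$. Consequently
$$\int_{x>t-\delta}\frac{d\mu_N(x)}{(t+\rho-x)^2}\to0\quad\text{in probability, as }N\to\infty\text{ and then }\delta\to0. \tag{D2}$$

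Let $\nu_N$ be the spectral measure of $A$ in the direction $v$, and put $\Psi(z)=\int(z-x)^{-1}d\nu_N(x)$. Given $A$, the integral $\int f\,d\nu_N$ has mean $\int f\,d\mu_N$ and variance at most $CN^{-1}\int f^2d\mu_N$. Thus $\nu_N\to\mu$ weakly, (D2) holds for $\nu_N$, and
$$\Psi(t+\rho)=\alpha_c^{-1}-\chi\rho+o_P(\rho).$$

Fix $\varepsilon>0$. For $\lambda_1+\varepsilon\rho\le z\le t+\rho/\varepsilon$ and $x\le\lambda_1$, the ratio $(t+\rho-x)/(z-x)$ is $O_P(1)$, uniformly. By (D2), uniformly in this range of $z$,
$$\Psi'(z)=-\chi+o_P(1),\qquad\Psi(z)=\alpha_c^{-1}-\chi(z-t)+o_P(\rho). \tag{D3}$$

The eigenvalue $\lambda_{\max}$ is the unique solution above $\lambda_1$ of
$$\Psi(z)=\frac1\alpha=\alpha_c^{-1}-\chi m^2y\rho+o(\rho).$$
Since $\Psi$ is decreasing and $\varepsilon$ is arbitrary, (D3) gives
$$\lambda_{\max}=\max\big(t+m^2y\rho,\ \lambda_1\big)+o_P(\rho). \tag{D4}$$

If $t+m^2y\rho>\lambda_1+2\varepsilon\rho$, the root lies in the range of (D3), for small $\varepsilon$ and with probability tending to one. The exact formula $|v^*v_{\max}|^2=-1/(\alpha^2\Psi'(\lambda_{\max}))$ then gives $m^2+o_P(1)$.

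If instead $t+m^2(y+\varepsilon)\rho<\lambda_1$, the variational principle and (D4) give
$$|v^*v_{\max}|^2\le\frac{\lambda_{\max}(\alpha+\varepsilon\rho)-\lambda_{\max}(\alpha)}{\varepsilon\rho}=o_P(1).$$

Since $\mathcal W$ has a continuous law, the limiting probability of the remaining case tends to zero with $\varepsilon$. Together with Theorem 4, this proves (8). The overlap is bounded, so (9) follows. ∎
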